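# Short proofs for the parameter-free unconstrained reformulation of nonsmooth problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galvan, Sciandrone and Lucidi showed that a locally Lipschitz function $f$ has the same global and local minima on a closed convex set $X$ as $f(\pi(x))+\|x-\pi(x)\|$ has on $\mathbb{R}^n$, where $\pi$ is the projection onto $X$. We prove this in a few lines from the definition of a nearest point. The proof applies to any real function, any nonempty closed set and any choice of nearest points. We also give a shorter proof of their result on Clarke-stationary points, which requires convex $X$, locally Lipschitz $f$ and an additional assumption on $\pi$. We show that a nonempty closed convex set satisfies this assumption only if it is the whole space or has empty interior, and that the assumption cannot be dropped.

**Keywords** Nonsmooth constrained optimization · Projection · Exact penalty · Clarke stationarity

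## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad \text{s.t. } x\in X, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $X\subseteq\mathbb{R}^n$ is nonempty and closed, together with its unconstrained counterpart

$$\min_{x\in\mathbb{R}^n}\ \tilde f(x)=f(\pi(x))+\|x-\pi(x)\|, \tag{2}$$

where $\pi(x)$ is a point of $X$ nearest to $x$.

Classical exact penalties [3, 4] remove the constraints at the cost of a parameter whose admissible values are usually unknown. Problem (2) has no such parameter. Galvan, Sciandrone and Lucidi [5] studied it for convex $X$ and locally Lipschitz $f$. Their main theorem [5, Corollary 1] says that (1) and (2) have the same global minima and the same local minima. Under a further assumption on $\pi$, they also proved that Clarke-stationary points of (2) are Clarke stationary for (1) [5, Proposition 4].

The closest later work is by Norkin [8], who attributes the construction to earlier work on smoothing (see [7], which we have not consulted). He extended the theorem on minima to closed $X$ and lower semicontinuous $f$, using a nearest point at which $f$ is smallest. The reformulation is applied to global optimization in [9] and serves as a benchmark in [6].

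We reprove both results of [5] at full strength. For minima, we keep the geometric idea of [5, 8], which is to move an infeasible point towards its projection. However, we use none of the theorems on projections that those proofs invoke: one affine identity and the triangle inequality are enough. For stationary points, we keep the feasibility step of [5] and replace the remaining calculus of Clarke derivatives by a topological observation. Under the assumption of [5], a point that has a hyper-tangent direction is interior to $X$, so $\tilde f=f$ around it.

Section 2 collects the definitions and Sect. 3 fixes the setting for (2). The complete proof is in Sect. 4. Section 5, which that proof does not need, compares it with earlier ones and examines the assumption. Section 6 concludes.

## 2 Preliminary background

The norm is Euclidean, $B(x,r)$ is the open ball, and $B(x,\infty)=\mathbb{R}^n$. The following notions from [1, 3] are the ones used in [5].

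**Definition 1** (Clarke stationarity without constraints) Let $g:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. We call $x$ Clarke stationary for $\min g$ if

$$g^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+td)-g(y)}{t}\ge0\qquad\forall d\in\mathbb{R}^n.$$

**Definition 2** (Hyper-tangent directions) For $x\in X$, the set $T^H_X(x)$ consists of the vectors $d$ for which some $\epsilon>0$ satisfies

$$y+tB(d,\epsilon)\subseteq X\qquad\forall y\in X\cap B(x,\epsilon),\ \ \forall t\in(0,\epsilon).$$

**Definition 3** (Clarke stationarity with constraints) Let $f$ be locally Lipschitz. We call $x\in X$ Clarke stationary for (1) if

$$f_X^\circ(x;d):=\limsup_{y\to x,\ y\in X,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ge0\qquad\forall d\in T^H_X(x).$$

We quote a single textbook fact [2, Proposition 2.1.3], and use it only for stationary points: *if $X$ is nonempty, closed and convex, then nearest points are unique and $\|\pi(x)-\pi(y)\|\le\|x-y\|$ for all $x,y\in\mathbb{R}^n$.*

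## 3 The formulation

Unless stated otherwise, $f$ is arbitrary and $X$ is only nonempty and closed. Nearest points exist by compactness. We let $\pi(x)$ be any one of them and write $d_X(x)=\|x-\pi(x)\|$, so that $\tilde f=f\circ\pi+d_X$.

The function $d_X$ vanishes exactly on $X$, and $\tilde f=f$ there. For $x\in X$ and $y\in\mathbb{R}^n$, the triangle inequality gives the familiar estimate

$$\|\pi(y)-x\|\le d_X(y)+\|y-x\|\le2\|y-x\|. \tag{3}$$

The weighted function $f\circ\pi+Md_X$ with $M>0$, considered in [5, 8], is covered by applying our results to $f/M$.

## 4 Equivalence of the formulations

We begin with minima. The first lemma rests on the classical fact that $\pi$ is constant on the segment from $x$ to $\pi(x)$. We obtain this from the standard argument for the convexity of Voronoi cells.

**Lemma 1** *For all $x\in\mathbb{R}^n$ and $t\in(0,1]$,*

$$\tilde f\big(x+t(\pi(x)-x)\big)=\tilde f(x)-t\,d_X(x). \tag{4}$$

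*Proof* Put $p=\pi(x)$, $y=(1-t)x+tp$ and $q=\pi(y)$. The function $h(u)=\|u-q\|^2-\|u-p\|^2$ is affine, and $h(y)\le0\le h(x)$ by the choice of $p$ and $q$. Hence

$$t\|p-q\|^2=t\,h(p)=h(y)-(1-t)h(x)\le0.$$

So $q=p$, and $\tilde f(y)=f(p)+(1-t)d_X(x)$. □

**Proposition 1** *For any $f$, any nonempty closed $X$ and any choice of $\pi$, problems (1) and (2) have the same global minima and the same local minima.*

*Proof* Take $r=\infty$ for global minima and a finite $r>0$ for local ones.

If $x$ minimizes $\tilde f$ on $B(x,r)$, then (4) with small $t$ forces $d_X(x)=0$. Thus $x\in X$, and $x$ minimizes $f=\tilde f$ on $X\cap B(x,r)$.

If $x\in X$ minimizes $f$ on $X\cap B(x,2r)$, then (3) gives $\tilde f(y)\ge f(\pi(y))\ge f(x)=\tilde f(x)$ for all $y\in B(x,r)$. □

This proves the main theorem of [5], and we turn to stationary points. Their feasibility follows from (4) by the argument of [5, Lemma 3], which we give in full.

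**Lemma 2** *Let $X$ be convex and $f$ locally Lipschitz. Then $\tilde f$ is locally Lipschitz, and all Clarke-stationary points of (2) lie in $X$.*

*Proof* Since $\pi$ is Lipschitz, $\tilde f$ is a sum of compositions of locally Lipschitz maps. Let $L$ be a Lipschitz constant for $\tilde f$ near $x$, and put $v(y)=\pi(y)-y$. For $y$ near $x$ and small $t>0$, identity (4) at $y$ gives

$$\frac{\tilde f(y+tv(x))-\tilde f(y)}{t}\le-d_X(y)+L\|v(x)-v(y)\|.$$

Hence $\tilde f^\circ(x;v(x))\le-d_X(x)$, which is negative unless $x\in X$. □

The following is Assumption 1 of [5].

**Assumption 1** For all $x\in X$ and $d\in T^H_X(x)$,

$$\frac{\pi(y+td)-\pi(y)}{t}\longrightarrow d\qquad\text{as } y\to x \text{ in }\mathbb{R}^n \text{ and } t\downarrow0. \tag{5}$$

**Lemma 3** *Under Assumption 1, every $x\in X$ with $T^H_X(x)\ne\emptyset$ is interior to $X$.*

*Proof* Take $d$ and $\epsilon$ as in Definition 2. By (3) and (5) there is $\delta\in(0,\epsilon/2)$ such that, for all $y\in B(x,\delta)$ and $t\in(0,\delta)$, we have $\pi(y)\in B(x,\epsilon)$ and

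$$\pi(y+td)\in\pi(y)+tB(d,\epsilon)\subseteq X.$$

The middle set is open, so $\pi(y+td)$ is interior to $X$. An infeasible point cannot have an interior nearest point, because the latter could be moved closer to it within $X$. Hence $y+td\in X$. Letting $t\downarrow0$ gives $B(x,\delta)\subseteq X$. □

**Proposition 2** *Let $X$ be convex, let $f$ be locally Lipschitz, and let Assumption 1 hold. If $x$ is Clarke stationary for (2), then it is Clarke stationary for (1).*

*Proof* By Lemma 2, $x\in X$. Let $d\in T^H_X(x)$. By Lemma 3, a neighborhood of $x$ lies in $X$, and $f=\tilde f$ on it. Therefore $f^\circ_X(x;d)=\tilde f^\circ(x;d)\ge0$. □

## 5 Comparisons and limits

### 5.1 A comparison with earlier proofs

Table 1 lists what each step relies on. Proposition 1 also contains [8, Theorem 2]: it suffices to choose $\pi(x)$ to minimize $f$ among the points nearest to $x$.

**Table 1** Ingredients of the proofs

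| Step | In [5] | In [8] | Here |
|---|---|---|---|
| Minima of (1) are minima of (2) | Nonexpansiveness of $\pi$ | Upper semicontinuity of the set-valued projection | Triangle inequality |
| Minima of (2) are feasible | Variational characterization and uniqueness of $\pi$ | Cosine law, with cases on the angle | One affine identity |
| Clarke-stationary points of (2) are feasible | Descent and a Lipschitz bound | Not reproved | As in [5] |
| They are Clarke stationary for (1) | Splitting of $\tilde f^\circ$, Clarke regularity of convex functions, an error estimate for $f\circ\pi$ | Quoted from [5] | $\tilde f=f$ near an interior point |

### 5.2 The role of Assumption 1

Lemma 3 also determines which convex sets satisfy the assumption.

**Proposition 3** *A nonempty closed convex set $X$ satisfies Assumption 1 if and only if $X=\mathbb{R}^n$ or $X$ has empty interior.*

*Proof* If $X=\mathbb{R}^n$, then $\pi$ is the identity. If $X$ has empty interior, there are no hyper-tangent directions. The assumption holds in both cases.

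Conversely, suppose that $B(z,2\epsilon)\subseteq X$ with $0<\epsilon\le1$, and let $x\in X$. For $y\in X\cap B(x,\epsilon)$ and $w\in B(z-x,\epsilon)$ we have $y+w\in B(z,2\epsilon)$. Hence $y+tw=(1-t)y+t(y+w)\in X$ for $t\in(0,\epsilon)$. This shows that

$$z-x\in T^H_X(x)\qquad\forall x\in X,\ \ \forall z\in\operatorname{int}X. \tag{6}$$

Under Assumption 1, Lemma 3 now implies that $X$ is open. Being also closed and nonempty, it equals $\mathbb{R}^n$. □

Thus Proposition 2, like [5, Proposition 4], says no more than feasibility when $X\neq\mathbb{R}^n$. This limitation belongs to the statement, since without Assumption 1 the conclusion fails even for a linear program.

**Example 1** Let $X=\{x\in\mathbb{R}^2:0\le x_2\le x_1\le1\}$ and $f(x)=3x_2-x_1$. Consider points with $\|x\|<1$.

If $x_2>|x_1|$, the projection of $x$ onto the half-plane $\{x_2\le x_1\}\supseteq X$ is $\frac{x_1+x_2}{2}(1,1)$. This point lies in $X$, so it equals $\pi(x)$, and

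$$\tilde f(x)=x_1+x_2+\frac{x_2-x_1}{\sqrt2}=a^Tx,\qquad a=\Big(1-\tfrac1{\sqrt2},\ 1+\tfrac1{\sqrt2}\Big).$$

If $x_1<0$ and $x_2<0$, then $\pi(x)=0$ and $\tilde f(x)=\|x\|$.

For small $s>0$, the point $sa$ lies in the first open region and $-sa$ lies in the second. The gradients of $\tilde f$ at these points are $a$ and $-a/\|a\|$. Letting $s\downarrow0$, we get

$$\tilde f^\circ(0;d)\ge\max\{a^Td,\ -a^Td/\|a\|\}\ge0\qquad\forall d\in\mathbb{R}^2.$$

So the origin is Clarke stationary for (2). It is not Clarke stationary for (1), because $d=(4/5,1/5)$ is hyper-tangent at the origin by (6), while $f^\circ_X(0;d)=-1/5$.

In particular, the assumption must be retained when the result is quoted, although it is omitted in [8, Sect. 3]. Nor can it be weakened by restricting (5) to $y\in X$. By Definition 2 the restricted condition holds for every $X$, including the triangle above.

### 5.3 A notion of stationarity that is preserved

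The proof of Proposition 1 gives a first-order equivalence that needs no extra assumption. Call $x\in S$ *Fréchet stationary* for $\min_S g$ if, for each $\sigma\in(0,1)$, there is $r>0$ such that

$$g(y)\ge g(x)-\sigma\|y-x\|\qquad\forall y\in S\cap B(x,r). \tag{7}$$

**Proposition 4** *For any $f$, any nonempty closed $X$ and any choice of $\pi$, problems (1) and (2) have the same Fréchet-stationary points.*

*Proof* If (7) holds for $\tilde f$ on $B(x,r)$, then (4) with small $t$ gives $d_X(x)\le\sigma d_X(x)$. So $x\in X$, and (7) holds for $f$ by restriction.

If $x\in X$ and (7) holds for $f$ on $X\cap B(x,2r)$, then (3) gives, for $y\in B(x,r)$,

$$\tilde f(y)\ge f(x)-\sigma\big(d_X(y)+\|y-x\|\big)+d_X(y)\ge\tilde f(x)-\sigma\|y-x\|.\qquad\square$$

## 6 Conclusion

The agreement of the minima of (1) and (2) follows from the estimate (3) and the identity (4), and requires neither convexity of $X$ nor continuity of $f$. The same two facts show that the Fréchet-stationary points agree.

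For convex $X$ and locally Lipschitz $f$, Clarke-stationary points of (2) are always feasible. Under Assumption 1 they are Clarke stationary for (1), because that assumption leaves no boundary point with a hyper-tangent direction. Without it, the reformulation can create Clarke-stationary points at which the original problem has a feasible descent direction.

## References

1. Audet, C., Hare, W.: *Derivative-Free and Blackbox Optimization*. Springer, Cham (2017)
2. Bertsekas, D.P.: *Nonlinear Programming*. Athena Scientific, Belmont (1995)
3. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia (1990)
4. Fasano, G., Liuzzi, G., Lucidi, S., Rinaldi, F.: A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM J. Optim.* **24**(3), 959–992 (2014)
5. Galvan, G., Sciandrone, M., Lucidi, S.: A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. *Comput. Optim. Appl.* **80**, 33–53 (2021)
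6. Jia, X., Lapucci, M., Mansueto, P.: Projection-based curve pattern search for black-box optimization over smooth convex sets. arXiv:2503.20616 (2025)
7. Norkin, V.: A stochastic smoothing method for nonsmooth global optimization. *Cybernetics and Computer Technologies*, no. 1, 5–14 (2020)
8. Norkin, V.: The exact projective penalty method for constrained optimization. arXiv:2312.02094 (2023)
9. Norkin, V., Pichler, A., Kozyriev, A.: Constrained global optimization by smoothing. arXiv:2308.08422 (2023)
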